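# A short proof of the rectangular grid theorem for tensor-based empirical interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor empirical interpolation method (TEIM) approximates a matrix-valued function from a few entries, which it selects greedily using a basis of outer products $u_kv_l^T$. Tripathi, Shekhawat and Weiland showed that these entries form a rectangular grid. Its rows and columns are those chosen by the discrete empirical interpolation method (DEIM) for the two factors. Their proof solves the linear system of each iteration by a Schur complement. This paper gives a proof in which no interpolation coefficient is computed. The greedy residuals are characterized by a span condition and a vanishing condition, and both conditions pass to outer products. We assume that the vectors of each factor are linearly independent and that ties are broken consistently, for instance by taking the first maximal entry. An example shows that some condition on ties is necessary. The same argument applies to tensors of any order.

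## 1 Introduction

Model order reduction replaces a large dynamical system by a small one, usually by projection. When the system is non-linear, the projected model is cheap only if its non-linear term can be recovered from a few samples. The empirical interpolation method (EIM) [1] and its discrete version DEIM [2] select these samples greedily. Each basis vector is interpolated by its predecessors, and the next sample is placed where the residual is largest.

For matrix-valued non-linearities, Kirsten and Simoncini [3] sample rows and columns separately, so their points form a grid by construction. The TEIM algorithm of Tripathi, Shekhawat and Weiland [4] may choose any entry of the matrix at each iteration. The main result of [4], stated there as Theorems 1 and 2, is that TEIM nevertheless returns a grid, and that DEIM applied in each direction returns the same grid.

We prove both statements together by checking two properties of the outer products of the DEIM residuals. That the TEIM residuals factor in this way was found in [4], at the end of an explicit calculation. The verification that replaces the calculation is adapted from multivariate Newton interpolation. Its closest precedent is Irigoyen's work on intertwining Leja sequences [5, Proposition 2 and Theorem 1], where the same two properties identify the residuals of monomials in graded lexicographic order. Our contribution is to state these properties as a characterization of the whole greedy run for an arbitrary basis, from which the grid theorem follows in a few lines. The argument is also related to pivoted LU factorization [6, 7, 8], as discussed in Section 3.3. No result from these papers is used in the proofs.

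Section 2 describes the approximation problem and characterizes the greedy residuals. Section 3 proves the grid theorem, derives the two-sided approximation formula, and compares the proof with the alternatives. Section 4 treats tensors of higher order and gives an example with ties.

### 1.1 Notations

An *array* is a real vector, matrix or tensor, and $f(x)$ is the entry of the array $f$ at position $x$. Arithmetic is exact. We write $e_i$ for a standard unit vector and $\operatorname{vec}$ for column stacking. The tensor, Kronecker and column-wise Khatri–Rao products are written $\otimes$, $\otimes_K$ and $\otimes_{kr}$.

The symbol $\operatorname{argmax}|f|$ denotes the position of an entry of largest modulus, chosen by a fixed rule. The *first-maximum rule* takes the first such position. A matrix may be scanned by rows or by columns, and a tensor is scanned lexicographically.

## 2 Matrix approximation using a tensor basis

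Let $U=[u_1\ \cdots\ u_{m_1}]\in\mathbb R^{n_1\times m_1}$ and $V=[v_1\ \cdots\ v_{m_2}]\in\mathbb R^{n_2\times m_2}$ have linearly independent columns. In [4] the columns are orthonormal, which we do not need. Define

$$
\mathcal UC=UCV^T=\sum_{k,l}C(k,l)\,u_kv_l^T,\qquad C\in\mathbb R^{m_1\times m_2}.
$$

Since $U$ and $V$ have left inverses, $\mathcal UC=0$ implies $C=0$. Thus the matrices $u_kv_l^T$ are linearly independent.

**Definition 1.** The *mask* with positions $x_1,\dots,x_{m_1m_2}$ maps $A\in\mathbb R^{n_1\times n_2}$ to the vector $M(A)=[A(x_1)\ \cdots\ A(x_{m_1m_2})]^T$.

If $M\mathcal U$ is invertible, a matrix-valued function $A(t)$ is approximated by its interpolant

$$
\tilde A(t)=\mathcal U(M\mathcal U)^{-1}M(A(t)). \tag{1}
$$

### 2.1 Greedy Selection of Interpolation Points

DEIM and TEIM are instances of one procedure. Let $f_1,\dots,f_N$ be arrays of the same shape, and put $F_s=\operatorname{span}(f_1,\dots,f_s)$, with $F_0=\{0\}$.

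> **Algorithm 1 (greedy interpolation).** For $s=1,\dots,N$:
>
> 1. Find the element $g_s\in F_{s-1}$ that agrees with $f_s$ at $x_1,\dots,x_{s-1}$.
> 2. Form the residual $r_s=f_s-g_s$.
> 3. Select the point $x_s=\operatorname{argmax}|r_s|$.

The following lemma lets us recognize the output without running the algorithm. Its solvability assertion is standard [1, 2, 6].

**Lemma 1.** *Let $f_1,\dots,f_N$ be linearly independent. Then Algorithm 1 is well defined, and interpolation from $F_s$ at $x_1,\dots,x_s$ is uniquely solvable for every $s$. The residuals form the only sequence $r_1,\dots,r_N$ such that, for every $s$,*

- **(A)** *$r_s-f_s\in F_{s-1}$;*
- **(B)** *$r_s$ vanishes at $\operatorname{argmax}|r_h|$ for all $h<s$.*

*Proof.* Suppose that $s\ge0$ steps have been completed. By construction, $r_1,\dots,r_s$ satisfy (A) and (B). By (A), they form a basis of $F_s$. In particular, each $r_h$ is nonzero, so $r_h(x_h)\ne0$. By (B), the matrix $[r_b(x_a)]_{a,b\le s}$ is therefore triangular with nonzero diagonal. Hence interpolation from $F_s$ at $x_1,\dots,x_s$ is uniquely solvable.

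If $s<N$, the next step is thus well defined. Given $r_1,\dots,r_s$, conditions (A) and (B) on $r_{s+1}$ say exactly that $f_{s+1}-r_{s+1}$ lies in $F_s$ and agrees with $f_{s+1}$ at $x_1,\dots,x_s$. They therefore determine $r_{s+1}$. The lemma follows by induction on $s$. $\square$

## 3 Grid structure of the Tensor Empirical Interpolation Method (TEIM)

**DEIM** is Algorithm 1 applied to vectors. For the input $u_1,\dots,u_{m_1}$, denote its residuals by $p_k$ and its indices by $i_k$. For the input $v_1,\dots,v_{m_2}$, denote them by $q_l$ and $j_l$. Following the numbering of [4], the selection matrices are

$$
P_5^T=[e_{i_1}\ \cdots\ e_{i_{m_1}}],\qquad P_6^T=[e_{j_1}\ \cdots\ e_{j_{m_2}}].
$$

**TEIM** is Algorithm 1 applied to the matrices

$$
f_{(k-1)m_2+l}=u_kv_l^T,
$$

so the pairs $(k,l)$ are processed in lexicographic order. The entrywise matrix product inverted in the pseudocode of [4] is the matrix $[f_b(x_a)]_{a,b<s}$ of step 1. That pseudocode omits the modulus in the first iteration, but the proof in [4] uses it, and so do we. The output is stored in $P_1\in\mathbb R^{m_1m_2\times n_1}$ and $P_2\in\mathbb R^{m_1m_2\times n_2}$: if $x_s=(i,j)$, then $P_1^T(:,s)=e_i$ and $P_2^T(:,s)=e_j$.

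### 3.1 Product Form of the Mask

We need one property of the maximum. It is Lemma 4 of [4], with the treatment of ties made explicit.

**Lemma 2.** *Under the first-maximum rule, all nonzero vectors $p$ and $q$ satisfy*

$$
\operatorname{argmax}|pq^T|=\big(\operatorname{argmax}|p|,\ \operatorname{argmax}|q|\big). \tag{2}
$$

*Proof.* The product $|p(i)|\,|q(j)|$ is maximal exactly when both factors are maximal. The maximizers thus form a product set $I\times J$, whose first element in either scanning order is $(\min I,\min J)$. $\square$

**Theorem 1.** *Let $U$ and $V$ have linearly independent columns. Let ties be broken by the first-maximum rule, or by any other rule satisfying (2). Then, at iteration $(k,l)$, TEIM has residual $p_kq_l^T$ and selects the point $(i_k,j_l)$.*

*Consequently, the matrices $P_3\in\mathbb R^{m_1\times n_1}$ and $P_4\in\mathbb R^{m_2\times n_2}$ defined by*

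$$
P_3^T(:,k)=P_1^T(:,(k-1)m_2+1),\qquad P_4^T(:,l)=P_2^T(:,l) \tag{3}
$$

*satisfy*

$$
P_1^T\otimes_{kr}P_2^T=P_3^T\otimes_KP_4^T,\qquad P_3=P_5,\qquad P_4=P_6. \tag{4}
$$

*Proof.* The DEIM residuals are nonzero, so (2) gives $\operatorname{argmax}|p_kq_l^T|=(i_k,j_l)$. By Lemma 1, it suffices to check (A) and (B) for the matrices $p_kq_l^T$.

**(A)** We have $p_k\in u_k+\operatorname{span}(u_a:a<k)$ and $q_l\in v_l+\operatorname{span}(v_b:b<l)$. Hence $p_kq_l^T-u_kv_l^T$ is a combination of the matrices $u_av_b^T$ with $a\le k$, $b\le l$ and $(a,b)\ne(k,l)$. All these pairs precede $(k,l)$.

**(B)** If $(a,b)$ precedes $(k,l)$, then $a<k$ or $b<l$. Accordingly $p_k(i_a)=0$ or $q_l(j_b)=0$, so $p_kq_l^T$ vanishes at $(i_a,j_b)$.

This proves the first assertion. Now (3) gives $P_3=P_5$ and $P_4=P_6$, and both products in (4) have $e_{i_k}\otimes_Ke_{j_l}$ as column number $(k-1)m_2+l$. $\square$

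The first identity in (4) is Theorem 1 of [4], and the other two are its Theorem 2. In (3) we have corrected two misprints in the original statement: the column index $km_2+1$, which is out of range for $k=m_1$, and $P_1$ in place of $P_2$.

If neither DEIM run meets a tie, each $|p_kq_l^T|$ has a single maximizer. TEIM then never has a choice to make, and the conclusion holds without any assumption on the rule.

### 3.2 Two-sided Form of the Approximation

The grid structure turns (1) into the two-sided formula of [3, 4].

**Corollary 1.** *Under the assumptions of Theorem 1, the operator $M\mathcal U$ is invertible for the TEIM mask, and*

$$
\tilde A(t)=U(P_5U)^{-1}\,\big(P_5A(t)P_6^T\big)\,\big(V(P_6V)^{-1}\big)^T .
$$

*Proof.* By Theorem 1, $M(A)$ lists the entries of $P_5AP_6^T$ row by row. Thus $M(\mathcal UC)$ lists those of $(P_5U)C(P_6V)^T$. Both $P_5U$ and $P_6V$ are invertible by Lemma 1, so $M\mathcal U$ is invertible. Solving $(P_5U)C(P_6V)^T=P_5A(t)P_6^T$ and forming $UCV^T$ gives the formula. $\square$

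Let $\Pi$ be the permutation matrix with $\Pi\operatorname{vec}Z=\operatorname{vec}(Z^T)$ for $Z\in\mathbb R^{m_1\times m_2}$. The proof shows that $M\mathcal U$, acting on $\operatorname{vec}C$, has the matrix $\Pi\,(P_6V\otimes_KP_5U)$. Its inverse is $\big((P_6V)^{-1}\otimes_K(P_5U)^{-1}\big)\Pi^T$. These are the vectorized formulas of [4, Theorem 3].

### 3.3 Comparative Analysis of the Proofs

The only earlier proof of Theorem 1 that we know is the one in [4]. It treats the first pass of the outer loop separately and then argues by induction over the passes. At a general iteration it forms a $2\times2$ block system with Kronecker blocks, solves for both groups of coefficients by a Schur complement, and substitutes them to factor the residual. Invertibility is taken from the theory of EIM, and a second argument identifies the factors with the DEIM residuals. The proof above has no block system and computes no coefficients. Its only induction is in Lemma 1, which does not involve the product structure and also supplies invertibility.

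Another proof could be assembled from two known facts. Sorensen and Embree [6, Section 3] observe that DEIM selects indices as LU factorization with partial pivoting does. Also, LU factors of a Kronecker product can be obtained as Kronecker products of LU factors [7], which Peca-Medlin and Trogdon [8] use to study pivoting for butterfly matrices. Conditions (A) and (B) express the same two triangularities as an LU factorization, but that route needs three further steps:

1. The greedy algorithm must be identified with elimination on $U\otimes_KV$.
2. The product of the lower factors has the pivot of column $(k-1)m_2+l$ in row $(k-1)n_2+l$. For $m_2<n_2$, its rows must in general be permuted again.
3. The resulting factorization must be shown to be the one that pivoting computes. With ties and the usual row interchanges, this can fail (Section 4.2).

Working with (A) and (B) directly requires no vectorization or permutation, and it covers rectangular factors and ties without separate cases.

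## 4 Extension and Example

### 4.1 Approximation of tensor-valued functions

The possibility of an extension to tensors is mentioned in [4] without proof. The argument above gives it, also for the downward closed index sets used in sparse polynomial interpolation [9].

For $\mu=1,\dots,d$, let $u^{(\mu)}_1,\dots,u^{(\mu)}_{m_\mu}$ be linearly independent vectors, with DEIM residuals $p^{(\mu)}_k$ and indices $i^{(\mu)}_k$. Write $\mathbf a\le\mathbf k$ if $a_\mu\le k_\mu$ for all $\mu$. A list of distinct multi-indices in $\prod_\mu\{1,\dots,m_\mu\}$ is *admissible* if, for each listed $\mathbf k$, every other multi-index $\mathbf a\le\mathbf k$ is listed before it. The full box in lexicographic order is an example.

**Theorem 2.** *For linearly independent families as above, apply Algorithm 1 to the tensors $u^{(1)}_{k_1}\otimes\cdots\otimes u^{(d)}_{k_d}$ along an admissible list. Use the first-maximum rule here and in the DEIM runs. Then the residual at $\mathbf k$ is $p^{(1)}_{k_1}\otimes\cdots\otimes p^{(d)}_{k_d}$, and the selected point is $(i^{(1)}_{k_1},\dots,i^{(d)}_{k_d})$.*

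*Proof.* The input tensors are linearly independent, as one sees by applying a left inverse in each direction. As in Lemma 2, the positions where the proposed residual has largest modulus form a product set, whose first element is the proposed point.

Expanding the proposed residual gives the input tensor at $\mathbf k$, plus a combination of those at $\mathbf a\le\mathbf k$ with $\mathbf a\ne\mathbf k$. These are listed earlier, which proves (A).

If $\mathbf a$ is listed before $\mathbf k$, admissibility excludes $\mathbf k\le\mathbf a$. Hence $a_\mu<k_\mu$ for some $\mu$, and $p^{(\mu)}_{k_\mu}(i^{(\mu)}_{a_\mu})=0$. This proves (B), and Lemma 1 applies. $\square$

### 4.2 Example with ties

Take $n_1=n_2=2$, $U=[e_2\ \ e_1]$ and $V=\frac1{\sqrt2}[1\ \ 1]^T$. Then

$$
f_1=\frac1{\sqrt2}\begin{bmatrix}0&0\\1&1\end{bmatrix},\qquad
f_2=\frac1{\sqrt2}\begin{bmatrix}1&1\\0&0\end{bmatrix}.
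$$

The residuals are $f_1$ and $f_2$, whichever maximizers are chosen. The first-maximum rule selects $(2,1)$ and then $(1,1)$, which form a grid. An unrestricted rule may select $(2,1)$ and then $(1,2)$, which do not. Thus the grid theorem needs some condition on ties, even for orthonormal factors. In [4], this condition enters through the use of (2).

Ordinary partial pivoting on $U\otimes_KV$ makes the second selection. Its rows are initially labelled $(1,1),(1,2),(2,1),(2,2)$. The first pivot is $(2,1)$, and the interchange produces the order $(2,1),(1,2),(1,1),(2,2)$. The first maximal entry of the second column is then in row $(1,2)$.

## 5 Conclusion

The residuals of greedy interpolation are determined by a span condition and a vanishing condition, and outer products inherit both. For linearly independent factors and consistent tie-breaking, this proves that TEIM selects a rectangular grid and that the grid is given by DEIM in each direction. The two-sided approximation formula follows directly. The same verification applies to tensors of any order along any admissible list of indices.
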